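# Joint Limits on the Sensitivity and Complementary Sensitivity Integrals of Continuous-Time Control Systems: A Value-Distribution Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity and weighted complementary sensitivity Bode-like integrals have well-known separate lower bounds. We study which pairs of values one controller can reach. The plant is scalar, linear and strictly proper, with no pole or zero on the imaginary axis. The measurement noise is Gaussian with a rational spectrum. The controller may be nonlinear and time-varying, subject to spectral versions of the usual relative-degree-two and double-integrator conditions.

If the plant has exactly one right half-plane zero $z$ and one unstable pole $p>z$, the excesses over the two bounds have product greater than 1, and this constant is best possible. For every plant, linear controllers approach all points of an explicit quadrant or hyperbolic region in which each right half-plane pole and zero is charged to both integrals. When a simple complex zero approaches a simple unstable pole, the other such poles and zeros being fixed, the achievable region converges to exactly this region, with each colliding pair counted once. If in addition no unstable pole is real, each classical bound remains the infimum of its own integral. Yet approaching the sensitivity bound makes the other integral grow like the logarithm of the inverse pole-zero distance.

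## 1 Introduction

Two integrals summarize the price of feedback around an unstable or nonminimum phase plant. Let $I_S$ be the frequency integral of the logarithmic sensitivity, and $I_T$ that of the logarithmic complementary sensitivity with weight $1/\omega^2$, both divided by $2\pi$. For a stable linear time-invariant (LTI) loop with relative degree at least two and at least two integrators, the formulas of [1–3] give

$$I_S\ \ge\ \sum_{p\in P}p,\qquad I_T\ \ge\ \sum_{z\in Z}\frac1z, \tag{1}$$

where $P$ and $Z$ are the right half-plane poles and zeros of the plant. Information-theoretic methods carried such inequalities to stochastic loops with nonlinear controllers, replacing gains by ratios of power spectral densities (PSDs) [4–6]. In continuous time, Li and Hovakimyan [5] treated $I_S$. Wan, Li and Hovakimyan [7, 8] treated $I_T$ by a frequency inversion, and collected (1) and two companion bounds in [8, Corollary 3]. Later developments include [9, 10].

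These results take one integral at a time. The sharpest one we know is due to Halpern and Evans [11], who computed the infimum of $I_S$ over linear stabilizing controllers and found that some nonminimum phase zeros enter it. A designer, however, must use one controller for both integrals. An LTI controller gives equality in both parts of (1) only if it has no pole or zero in the open right half-plane. The existence of such a controller is a form of the bistable stabilization problem [12], which is tied to Goldberg's problem on zeros and ones of holomorphic functions [13, 14]; see [15] for a recent exact threshold. To our knowledge, it has not been determined how far the two integrals must jointly exceed (1) when no such controller exists.

In this paper we show how far (1) can be improved as a joint statement. For a conjugate-symmetric multiset $\Lambda$ in the right half-plane, put $\alpha(\Lambda)=\sum_{\lambda\in\Lambda}\operatorname{Re}\lambda$ and $\beta(\Lambda)=\sum_{\lambda\in\Lambda}\operatorname{Re}(1/\lambda)$. For finite $\Lambda$, let

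$$\mathcal H(\Lambda)=\begin{cases}\{(a,b): a\ge\alpha(\Lambda),\ b\ge\beta(\Lambda)\}, & |\Lambda|\text{ odd},\\[2pt] \{(a,b): a>\alpha(\Lambda),\ (a-\alpha(\Lambda))(b-\beta(\Lambda))\ge1\}, & |\Lambda|\text{ even}.\end{cases} \tag{2}$$

The following results hold for the Gaussian-driven loops of Section 2, which include nonlinear, time-varying and randomized controllers.

- If $Z=\{z\}$ and $P=\{p\}$ with $z<p$, then $(I_S-p)(I_T-1/z)>1$. The constant is sharp as $z/p\to0$, whereas the separate infima give only $z/p$. Theorem 2 treats general real patterns.
- For every plant, LTI controllers come arbitrarily close to meeting each pair of specifications in $\mathcal H(Z\cup P)$. No joint lower bound can cut into this set (Theorem 3).
- This worst case occurs. If one simple complex zero tends to a simple unstable pole, the achievable region tends to $\mathcal H(\Lambda)$, where $\Lambda$ lists all right half-plane poles and zeros and counts each colliding pair once (Theorem 4). Every other such zero then costs as much in $I_S$ as an unstable pole at the same place. Theorem 4′ treats a real collision.
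- If this plant has no real unstable pole, both bounds in (1) are separately exact, but approaching the first forces $I_T$ to be of order $\log(1/\rho)$, where $\rho$ is the pole-zero distance (Corollary 5).

Section 2 formulates the problem. Section 3 expresses the integrals through the zeros and ones of one holomorphic function. Section 4 proves the joint bounds, and Section 5 concludes.

*Notations.* $\mathbb H=\{\operatorname{Re}s>0\}$, and $\overline{\mathbb H}$ is its closure, including $\infty$. The *ones* of $T$ are the solutions of $T(s)=1$. All counts and interpolation conditions include multiplicities. An *interpolant* is the real polynomial in $1/(1+s)$ of least degree with given conjugate-symmetric Hermite data. Its coefficients stay bounded if the data stay bounded and distinct nodes stay apart. $\Gamma$ is a large constant that may change from line to line, and $f\asymp g$ means $g/\Gamma\le f\le\Gamma g$.

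## 2 Preliminaries and Problem Formulation

Consider the loop

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad e=d-y,\qquad u(t)=\mathcal K_t(e_0^t,\chi),\qquad t\ge0. \tag{3}$$

Here $u$ and $y$ are scalar, $e_0^t$ is the path of $e$ on $[0,t]$, and $\chi$ is a random seed. The realization is minimal. The plant $G(s)=C(sI-A)^{-1}B$ has no pole or zero on the imaginary axis, and $P$ and $Z$ are its poles and zeros in $\mathbb H$.

Let $\nu$ be a two-sided Brownian motion, and write $\nu_t(f)=\int_{-\infty}^t f(t-\sigma)\,d\nu(\sigma)$ for $f\in L^2(0,\infty)$. The noise is $d(t)=\nu_t(h_d)$. The Laplace transform $W$ of $h_d$ is real rational and strictly proper, with no finite pole or zero in $\operatorname{Re}s\ge0$. The state $x(0)$ has a density and a finite second moment, and $x(0),\nu,\chi$ are independent.

**Definition 1 (Admissible Loop).** The loop (3), with jointly measurable signals, is admissible if the following hold.

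- **(A1)** It is well posed: $e(t)$ and $u(t)$ are measurable functions of $(r_0^t,\chi)$, where $r(t)=d(t)-Ce^{At}x(0)$ is the signal that drives the loop equations.
- **(A2)** $\sup_t\mathbb E[|x(t)|^2+u(t)^2]<\infty$.
- **(A3)** Each $q\in\{y,e\}$ has an even, integrable PSD $\phi_q$, in the sense that for all $\tau\ge0$,
$$\lim_{t\to\infty}\frac1t\int_0^t\operatorname{Cov}[q(\sigma+\tau),q(\sigma)]\,d\sigma=\frac1{2\pi}\int\phi_q(\omega)e^{j\omega\tau}d\omega.$$
- **(A4)** With $\phi_d=|W(j\omega)|^2$, $T_{yd}=\sqrt{\phi_y/\phi_d}$ and $T_{ed}=\sqrt{\phi_e/\phi_d}$, the functions $(1+\omega^2)T_{yd}$ and $(1+\omega^{-2})T_{ed}$ are essentially bounded.

As in [7], the Bode-like integrals are

$$I_S=\frac1{2\pi}\int_{-\infty}^{\infty}\log T_{ed}(\omega)\,d\omega,\qquad I_T=\frac1{2\pi}\int_{-\infty}^{\infty}\log T_{yd}(\omega)\,\frac{d\omega}{\omega^2}.$$

The proof of Theorem 1 shows that they are well defined, possibly $+\infty$.

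**Remark 1.** For a proper, internally stabilizing LTI controller $K(s)$, (A4) says that $GK$ has relative degree at least two and at least two integrators. Some such condition is needed even for (1): $G=1/(s+1)$ and $K=k>0$ give $I_S=-k/2$.

For LTI controllers, the remaining functions of [8] satisfy $T_{uw}=T_{ed}$, $T_{yw}=|G|T_{ed}$ and $T_{ud}=T_{yd}/|G|$. Thus $(I_S,I_T)$ accounts for all four integrals there once the factor $|G|$ is removed. For nonlinear controllers, our results concern two integrals measured in the same experiment (3).

**Definition 2 (Achievable Region).** $\mathcal R$ is the closure of the set of $(a,b)\in\mathbb R^2$ such that some admissible loop has $I_S\le a$ and $I_T\le b$. The subset $\mathcal R_{\rm LTI}$ is defined in the same way with rational LTI controllers. Along a family of plants, the regions *converge* to a closed set $\mathcal H$ if each interior point of $\mathcal H$ eventually lies in $\mathcal R_{\rm LTI}$ and each point outside $\mathcal H$ eventually lies outside $\mathcal R$.

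**Definition 3 (Class $\mathcal T$).** $\mathcal T$ consists of the holomorphic functions $T$ on $\mathbb H$, real on the real axis, such that

- $T=0$ on $Z$ and $T=1$ on $P$;
- $T(s)>0$ for small real $s$, and $T(s)<1$ for large real $s$.

Such a function is *regular* if it is holomorphic near $\overline{\mathbb H}$, with $T(0)>0$ and $T(\infty)<1$. We put $a(T)=\alpha(T^{-1}(1))$ and $b(T)=\beta(T^{-1}(0))$, with preimages taken in $\mathbb H$.

The frequency inversion of [3, 8] acts by $T^\sharp(s)=1-T(1/s)$. It replaces $(Z,P)$ by $(1/P,1/Z)$ and exchanges $a$ and $b$. We use three known facts.

**Property 1** (See [2, 3]). If $T$ is stable and real rational, with $T=O(s^{-2})$ at $\infty$ and $1-T=O(s^2)$ at $0$, then
$$\frac1{2\pi}\int\log|1-T(j\omega)|\,d\omega=a(T),\qquad \frac1{2\pi}\int\log|T(j\omega)|\,\frac{d\omega}{\omega^2}=b(T).$$

**Property 2** (See [16, Ch. II]). The Smirnov class of $\mathbb H$ is an algebra containing $H^2$ and all rational functions without poles in $\mathbb H$. Its members with bounded boundary values are bounded. If $F$ is bounded and holomorphic in $\mathbb H$, $\sigma>0$ and $F(\sigma)\ne0$, then

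$$\log|F(\sigma)|+\sum_{F(s)=0}\log\left|\frac{\sigma+\bar s}{\sigma-s}\right|\le\frac1\pi\int\frac{\sigma\log|F(j\omega)|}{\sigma^2+\omega^2}\,d\omega. \tag{4}$$

**Property 3** (**Ahlfors' Second Fundamental Theorem**: See [17, Ch. 5]). There is an absolute constant $h_0$ such that, if $F$ is holomorphic near a closed disc $D$ and has $n(D)$ zeros and ones there, then
$$\frac1\pi\iint_D\frac{|F'|^2}{(1+|F|^2)^2}\le n(D)+h_0\int_{\partial D}\frac{|F'|}{1+|F|^2}\,|ds|.$$

Our main tool says that a function with few zeros and ones cannot be very large if it is bounded along a curve that is not very short.

**Lemma 1.** *Let $F$ be holomorphic in $\mathbb H$, let $\delta>0$, and suppose that*
$$N=\frac1\delta+\sum_{F(s)\in\{0,1\},\ \operatorname{Re}s>\delta}\operatorname{Re}\frac1s<\infty.$$
*Let $\operatorname{Re}s_1\ge4\delta$ and $0<\ell\le1/8$. Suppose that $|F|\le2$ on a connected set containing $s_1$ and a point at distance at least $\ell\operatorname{Re}s_1$ from $s_1$. Then, with an absolute constant $\Gamma$,*

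$$\log|F(s)|\le\Gamma N\log\frac1\ell\cdot\frac{|s_1|^2}{(\operatorname{Re}s_1)^2}\cdot\frac{|s+\bar s_1|^2}{\operatorname{Re}s}\qquad(\operatorname{Re}s\ge4\delta). \tag{5}$$

*Proof.* See the Appendix. ∎

## 3 Function-Theoretic Representations of Bode-Like Integrals

We first attach a single function to an admissible loop. It is the best linear approximation of the loop, whose causality under Gaussian inputs is familiar in system identification [18].

**Theorem 1.** *For every admissible loop there is $T\in\mathcal T$ with $I_S\ge a(T)$ and $I_T\ge b(T)$.*

*Proof.* **The linear part.** For $q\in\{x,u,y,e\}$, project $q(t)$ orthogonally onto the Wiener integrals of $\nu$. By causality, the projection is $\nu_t(h_q^t)$ for some $h_q^t\in L^2(0,\infty)$. These kernels are bounded in norm by (A2). Along some sequence $t_n\to\infty$, the averages $t_n^{-1}\int_0^{t_n}h_q^t\,dt$ therefore have weak limits $h_q$, with Laplace transforms $H_q\in H^2$.

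Let $\varphi\in C_c^\infty(0,\infty)$ be real. For large $t$, the kernel of $(\varphi*q)(t)$ is $\int\varphi(\sigma)h_q^{t-\sigma}(\cdot-\sigma)\,d\sigma$, and its averages tend weakly to $\varphi*h_q$. Convexity and weak lower semicontinuity of the squared norm, together with (A3), give
$$\int|\hat\varphi|^2|H_q(j\omega)|^2d\omega\le\int|\hat\varphi|^2\phi_q\,d\omega\qquad(q=y,e).$$
Since $\varphi$ is arbitrary and both densities are even, $|H_q|^2\le\phi_q$ almost everywhere.

The identity $\varphi'*x=\varphi*(Ax+Bu)$ passes to the limit in the same way and gives $H_y=GH_u$. Also $H_e=W-H_y$. Hence $T=H_y/W$ vanishes on $Z$, and

$$|T(j\omega)|\le T_{yd}(\omega),\qquad|1-T(j\omega)|\le T_{ed}(\omega). \tag{6}$$

**Interpolation on $P$.** Take $\xi$ in the unstable subspace of $A$. Put $f(\tau)=Ce^{-A\tau}\xi$ and $\xi'=\int_0^\infty h_d(\tau)e^{-A\tau}\xi\,d\tau$. For real $\theta$, change the probability measure by the density
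$$\mathcal E_t=\exp\big(\theta\nu_t(f)-\theta^2\|f\|^2/2\big).$$
By the Cameron–Martin theorem, this adds $\theta Ce^{A(\sigma-t)}\xi'$ to $d(\sigma)$ for $\sigma\le t$. The effect on $r_0^t$ is that of translating $x(0)$ by $-\theta e^{-At}\xi'$, which tends to zero. Since $x(0)$ has a density, (A1) shows that the total variation distance between the two laws of $e(t)$ tends to zero.

By Hölder's inequality, $|e(t)|^{3/2}$ has bounded expectation under both laws. Therefore $\mathbb E[e(t)(\mathcal E_t-1)]\to0$. Moreover, $\|\mathcal E_t-1-\theta\nu_t(f)\|_2=O(\theta^2)$ uniformly in $t$. Dividing by $\theta$ and letting $\theta\to0$ gives $\mathbb E[e(t)\nu_t(f)]\to0$, so $\langle h_e,f\rangle=0$.

By minimality, the complex span of these $f$ contains $\tau^ke^{-p\tau}$ for every $p\in P$ and every $k$ below its multiplicity. Thus $H_e=W(1-T)$ vanishes on $P$.

**The integrals.** By (6), (A4) and Property 2, both $(1+s)^2T$ and $(1+1/s)^2(1-T)$ are bounded in $\mathbb H$. Hence $T\in\mathcal T$, and $\log|1-T(j\omega)|$ is integrable.

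Apply (4) to $1-T$, multiply by $\sigma/2$, and let $\sigma\to\infty$. The first term tends to zero, and each summand tends to $\operatorname{Re}s$. Fatou's lemma and dominated convergence give
$$a(T)\le\frac1{2\pi}\int\log|1-T(j\omega)|\,d\omega\le I_S.$$
The same argument for $T^\sharp$ gives $b(T)\le I_T$. ∎

Conversely, the roll-off and the integrators required by (A4) can be added at arbitrarily small cost.

**Theorem 1′.** *If $T\in\mathcal T$ is regular, then $(a(T),b(T))\in\mathcal R_{\rm LTI}$.*

*Proof.* Since $T(\infty)\ne1$ and $T(0)\ne0$, Hurwitz's theorem shows that $a$ and $b$ are continuous at $T$ under uniform convergence near $\overline{\mathbb H}$. Approximating by Taylor polynomials in $(1-s)/(1+s)$ and correcting by a small interpolant, we may assume that $T$ is rational.

Fix $n\ge2$, no smaller than the relative degree of $G$, and put $\tau=T(\infty)<1$. There is a stable real rational $f$ with
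$$f(0)=1,\qquad f=O(s^{-n}),\qquad 1-\tau f\ne0\ \text{ on }\overline{\mathbb H}.$$
For $\tau=0$ take $f=(1+s)^{-n}$. Otherwise define $f$ by $1-\tau f=(1+\gamma(1+s)^{-n})^k$, where $\gamma=(1-\tau)^{1/k}-1$ and $k$ is so large that $|\gamma|<1$.

Let $\psi$ be an interpolant that vanishes on $P$, is $O(s^n)$ at $0$, and is $1+O(s^{-n})$ at $\infty$. Set
$$F_R(s)=1-\psi(s)\big(1-f(s/R)\big)=f(s/R)+\big(1-\psi(s)\big)\big(1-f(s/R)\big).$$
Then $TF_R\in\mathcal T$ is regular, is $O(s^{-n})$ at $\infty$, and equals $T+O(s^n)$ at $0$.

As $R\to\infty$, $F_R\to1$ locally uniformly near $\{\operatorname{Re}s\ge0\}$, and $F_R-f(\cdot/R)\to0$ uniformly on $\overline{\mathbb H}$. Because $1-\tau f$ is bounded away from zero, the ones of $TF_R$ in $\overline{\mathbb H}$ stay in a bounded set. Hurwitz's theorem gives $a(TF_R)\to a(T)$. The zeros of $F_R$ in $\mathbb H$ are bounded in number and tend to $\infty$, so $b(TF_R)\to b(T)$.

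Apply the same step to $(TF_R)^\sharp$ and invert the frequency again. This gives a stable rational $T_*\in\mathcal T$ with $T_*=O(s^{-n})$ at $\infty$ and $1-T_*=O(s^n)$ at $0$. Its values of $a$ and $b$ are arbitrarily close to those of $T$. The controller $K=T_*/(G(1-T_*))$ is proper and internally stabilizing, since $T_*$, $T_*/G$ and $G(1-T_*)$ are stable and proper. Property 1 finishes the proof. ∎

The next lemma is the mechanism behind the near-cancellation results. A single close pair of a zero and a one forces all zeros and ones in a given compact set to come in close pairs.

**Lemma 2.** *Fix $p\in\mathbb H$, $M>0$ and a compact set $Q\subset\mathbb H$. There are $\kappa_1,\rho_0>0$ with the following property. Let $T$ be holomorphic in $\mathbb H$, with*
$$T(p)=1,\quad T(z)=0,\quad\rho=|z-p|<\rho_0,\quad a(T)\le M,\quad b(T)\le\kappa_1\log(1/\rho).$$
*Then every component of $\{|T|<2\}$ that meets $Q$ has diameter at most $\rho^{\kappa_1}$ and contains equally many zeros and ones.*

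*Proof.* Put $L=\log(1/\rho)$ and $D_p=\{|s-p|\le\frac12\operatorname{Re}p\}$. Since $|T(p)-T(z)|=1$, Cauchy's estimate gives, for small $\rho$, a point

$$s_*\in D_p\quad\text{with}\quad\log|T(s_*)|\ge L/2. \tag{7}$$

Fix an open disc $D\supset Q\cup D_p$ and $\delta>0$ with $\operatorname{Re}s\ge4\delta$ on $D$. There are at most $M/\delta$ ones in $\operatorname{Re}s>\delta$, so Lemma 1 applies to $T$ with $N\le\Gamma+\kappa_1L$.

Suppose that a component containing $s_1\in D$ leaves the disc $|s-s_1|<\frac18\operatorname{Re}s_1$. Then (5) and (7) give $L\le\Gamma(1+\kappa_1L)$, which is false for small $\kappa_1$ and $\rho$. Hence each component meeting $D$ is relatively compact in $\operatorname{Re}s>\delta$. The function $T$ maps it properly onto the disc of radius 2, so it contains equally many zeros and ones. In particular, $T$ has at most $2M/\delta$ zeros and ones in $D$.

Now let $\Phi$ be a fixed Möbius map of $\mathbb H$ onto $D$. Apply Lemma 1 to $T\circ\Phi$, with a fixed $\delta'$ such that $\Phi^{-1}(Q\cup D_p)\subset\{\operatorname{Re}s\ge4\delta'\}$. This time $N\le\Gamma$, so (5) and (7) give $L\le\Gamma\log(1/\ell)$. The components of $\{|T\circ\Phi|<2\}$ that meet $\Phi^{-1}(Q)$ thus have diameter at most $\Gamma\rho^{1/\Gamma}$. They are relatively compact, so their images are the components in question. Decreasing $\kappa_1$ and $\rho_0$ finishes the proof. ∎

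## 4 Joint Lower Bounds of Performance Limitations

We begin with a bound that needs no near cancellation. List the real points of $Z\cup P$ in increasing order, and split the list into maximal runs of zeros and of poles. Call the gap between two runs *critical* if it has a run of zeros of odd length on its left and a run of poles of odd length on its right.

**Theorem 2.** *If the plant has $k\ge1$ critical gaps, then for every admissible loop there are points $s_1,\dots,s_k$, one in each gap, with*
$$I_S>\alpha(P)+\sum_is_i,\qquad I_T>\beta(Z)+\sum_i\frac1{s_i}.$$
*In particular, $(I_S-\alpha(P))(I_T-\beta(Z))>k^2$.*

*Proof.* Take $T$ from Theorem 1, and choose $s_i$ in the $i$th gap with $T(s_i)=1/2$. Let $l_i$ be the nearest real point of $P$ to its left, or $0$ if there is none. Since $T$ is positive near both ends of $(l_i,s_i)$, it has an even number of zeros there. The plant supplies an odd number, so a further zero adds more than $1/s_i$ to $b(T)$. These intervals are disjoint.

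The same argument applies to $1-T$ between $s_i$ and the next real point of $Z$, or $\infty$. It adds more than $s_i$ to $a(T)$. The last claim follows from the Cauchy–Schwarz inequality. ∎

The sign count is the parity argument of [19]. What couples the integrals is that both counts use the same points $s_i$. The next theorem limits every possible improvement of (1).

**Theorem 3.** *For every plant as in Section 2, $\mathcal H(Z\cup P)\subset\mathcal R_{\rm LTI}$.*

*Proof.* Let $\Lambda'=Z\cup P$, with an arbitrary point $c>0$ added if $|Z\cup P|$ is even. Since $|\Lambda'|$ is odd, the function

$$\Pi_{\Lambda'}(s)=\prod_{\lambda\in\Lambda'}\frac{\lambda-s}{1+s} \tag{8}$$

is positive at $0$ and equals $-1$ at $\infty$. Let $q$ be the interpolant equal to $0$ on $Z$ and $1$ on $P$. For large $k$, the function $T=q+k\Pi_{\Lambda'}$ is a regular member of $\mathcal T$. As $k\to\infty$, both its zeros and its ones in $\overline{\mathbb H}$ converge to $\Lambda'$. Theorem 1′ gives $(\alpha(\Lambda'),\beta(\Lambda'))\in\mathcal R_{\rm LTI}$. In the even case, these points trace the hyperbola in (2) as $c$ varies. ∎

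We now show that a near cancellation makes a construction of this type optimal. Fix disjoint conjugate-symmetric finite multisets $Z_0,P_0\subset\mathbb H$, possibly empty, and a nonreal $p\in\mathbb H\setminus(Z_0\cup P_0)$. Consider plants with

$$P=P_0\cup\{p,\bar p\},\qquad Z=Z_0\cup\{z,\bar z\},\qquad\rho=|z-p|>0. \tag{9}$$

Write $L=\log(1/\rho)$, $\Lambda=P\cup Z_0$, $\alpha=\alpha(\Lambda)$ and $\beta=\beta(\Lambda)$.

**Theorem 4.** *For every $M>0$ there are $\kappa,\rho_0>0$, depending only on $Z_0,P_0,p,M$, such that the following hold for the plants (9) with $\rho<\rho_0$.*

*(i) Every admissible loop with $I_S\le M$ and $I_T\le\kappa L$ satisfies*

$$I_S\ge\alpha-\rho^\kappa,\qquad I_T\ge\beta-\rho^\kappa. \tag{10}$$

*If $|\Lambda|$ is even, it also satisfies*

$$(I_S-\alpha+\rho^\kappa)(I_T-\beta+\rho^\kappa)\ge1-\rho^{\kappa/I_T}. \tag{11}$$

*(ii) If $|\Lambda|$ is odd, $\mathcal R_{\rm LTI}$ contains $(\alpha+\rho^\kappa,\beta+\rho^\kappa)$. If $|\Lambda|$ is even, it contains $(\alpha+c+\rho^\kappa,\ \beta+1/c+\rho^\kappa)$ for all $c\in[\rho^\kappa,M]$.*

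*(iii) If $P$ has no real point, $\mathcal R_{\rm LTI}$ contains $(\alpha(P),L/\kappa)$ and $(L/\kappa,\beta(Z))$.*

*Proof.* Each assertion becomes weaker as $\kappa$ decreases, so we may treat them separately. The constants $\Gamma$ do not depend on $\kappa$ or $\rho$.

**(i)** Take $T$ from Theorem 1. Note that $I_T\ge\operatorname{Re}(1/z)\ge1/\Gamma$. Apply Lemma 2 with $Q=\Lambda$, and put $\eta=\rho^{\kappa_1}$. Each $\lambda\in\Lambda$ lies in a component $\Omega_\lambda$ of $\{|T|<2\}$ of diameter at most $\eta$. For small $\rho$, distinct points lie in distinct components, and $\Omega_\lambda$ meets the real axis only if $\lambda$ is real.

If $\lambda$ has multiplicity $m$, then $\Omega_\lambda$ contains at least $m$ zeros and at least $m$ ones. Mark $m$ of each. Let $a'$ and $b'$ be the contributions of all unmarked points to $a(T)$ and $b(T)$. Then
$$I_S\ge\alpha-\Gamma\eta+a',\qquad I_T\ge\beta-\Gamma\eta+b',$$
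which proves (10).

Now let $|\Lambda|$ be even. If $a'b'\ge1$, then (11) follows. Otherwise write $a'b'=1-\varepsilon$ with $0<\varepsilon\le1$. We must show that $\varepsilon\le\rho^{\kappa/I_T}$.

If $\Omega_\lambda$ contains an unmarked point for some real $\lambda$, it contains both an unmarked zero and an unmarked one. Then $\varepsilon\le\Gamma\eta$, which suffices because $I_T\ge1/\Gamma$. Assume from now on that this does not happen.

*Claim: $|T|<2$ on the interval $J=(a',1/b')$, where $1/0=\infty$.*

Unmarked real zeros are at least $1/b'$, and unmarked real ones are at most $a'$. For real $\lambda$, the component $\Omega_\lambda$ is conjugate-symmetric, and it is simply connected by the maximum principle. It therefore meets the real axis in one interval. Its numbers of real zeros and of real ones both have the parity of $m$.

Let $s\in J$ lie outside all $\Omega_\lambda$, and let $k$ count the points of $\Lambda$ in $(0,s)$. Since $T$ is positive near $0$, the sign of $T(s)$ is $(-1)^k$. Since $1-T$ is positive near $\infty$ and $\Lambda$ has an even number of real points, the sign of $1-T(s)$ is also $(-1)^k$. They cannot both be negative, so $0<T(s)<1$. This proves the claim.

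Put $s_1=\max\{a',1/(2I_T)\}\le\Gamma$. Since $a'b'=1-\varepsilon$ and $b'\le I_T$, the segment $[s_1,(1+\varepsilon)s_1]$ lies in the closure of $J$. Apply Lemma 1 with
$$\ell=\varepsilon/8,\qquad\delta=\tfrac14\min\{s_1,\tfrac12\operatorname{Re}p\}\ge s_1/\Gamma.$$
We have $1/\delta\le\Gamma I_T$. The zeros contribute at most $I_T$ to $N$, and the marked ones at most $\Gamma$. At most $a'/\delta\le\Gamma$ unmarked ones lie in $\operatorname{Re}s>\delta$, and each contributes at most $1/\delta$. Hence $N\le\Gamma I_T$.

Now (5) and (7) give $L\le\Gamma I_T\log(8/\varepsilon)$, that is, $\varepsilon\le8e^{-L/(\Gamma I_T)}$. Because $L/I_T\ge1/\kappa$, this is at most $\rho^{\kappa/I_T}$ when $\kappa$ is small.

**(ii)** Let $\Lambda'=Z\cup P_0$, with $c$ added in the even case, so that $n=|\Lambda'|$ is odd. Let $\Pi=\Pi_{\Lambda'}$ be as in (8), and let $q$ be the interpolant equal to $0$ on $Z$ and $1$ on $P_0$. Its coefficients stay bounded as $z\to p$, so $q(p)=O(\rho)$. Also $|\Pi(p)|\asymp\rho$, uniformly in $c\le M$.

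As $p$ is not real, there is a function $g(s)=g_0+g_1/(1+s)$ with bounded real coefficients such that $e^{g(p)}=\rho(1-q(p))/\Pi(p)$. Then
$$T=q+\rho^{-1}\Pi e^g$$
equals $0$ on $Z$ and $1$ on $P$. On $\overline{\mathbb H}$, both $\rho T$ and $\rho(T-1)$ differ from $\Pi e^g$ by at most $\Gamma\rho$, while
$$|\Pi e^g|\ge\Gamma^{-1}\min\{1,\operatorname{dist}(s,\Lambda')\}^n.$$

Take $\kappa\le1/(4n)$ and $\eta=\Gamma\rho^{1/n}$ with $\Gamma$ large. The closed $\eta$-discs around $\Lambda'$ lie in $\mathbb H$, and $\Pi e^g$ dominates outside them. Thus $T(0)>0>T(\infty)$. By Rouché's theorem, both the zeros and the ones of $T$ can be matched with $\Lambda'$ within distance $2n\eta$. The resulting errors in $a(T)$ and $b(T)$ are at most $\Gamma\eta\rho^{-2\kappa}$, and replacing $z$ by $p$ adds $O(\rho)$. The total is below $\rho^\kappa$, and Theorem 1′ applies.

**(iii)** Let $B_P(s)=\prod_{\lambda\in P}(s-\lambda)/(s+\bar\lambda)$. It is positive at every real point of $Z$, so $\log B_P$ has conjugate-symmetric branches near $Z$ with bounded imaginary parts. Moreover $\log B_P(z)=-L+O(1)$. Choose two interpolants:

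- $f_1$ equals $0$ on $Z_0$, equals $1$ at $z$ and $\bar z$, and equals $-1$ at $0$;
- $f_0$ agrees with $-\log B_P$ on $Z_0$, and with $-\log B_P-L$ at $z$ and $\bar z$.

Both have bounded coefficients. The function $T=1-B_Pe^{Lf_1+f_0}$ vanishes on $Z$, its ones are exactly $P$, and $T(\infty)<1$. Also $|T|\le e^{\Gamma L}$ in $\mathbb H$. For a fixed $\sigma>0$ and small $\rho$, we have $|1-T|\le1/2$ on $\overline{\mathbb H}\cap\{|s|\le\sigma\}$. So $T$ is regular, and every zero has $|s|>\sigma$. For such a zero,
$$\log\left|\frac{\sigma+\bar s}{\sigma-s}\right|\ge\frac{2\sigma\operatorname{Re}s}{|\sigma+\bar s|^2}\ge\frac\sigma2\operatorname{Re}\frac1s.$$
Thus (4) gives $b(T)\le\Gamma L$, and Theorem 1′ yields the first point.

For the second, construct $T^\sharp$ in the same way from $(1/P,1/Z)$. The positivity requirement is then void, since $1/P$ has no real point. ∎

For the simplest real pattern, each of Theorems 2 and 3 is sharp at one end of the parameter range.

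**Theorem 4′.** *Let $Z=\{z\}$ and $P=\{p\}$, with $0<z<p$. The separate infima of $I_S$ and $I_T$ over admissible loops are $p+z$ and $1/z+1/p$, and*

$$1\le\inf\,(I_S-p)\left(I_T-\frac1z\right)\le\left(1+\sqrt{z/p}\right)^2. \tag{12}$$

*For fixed $p$ and $M\ge1$ there is $\kappa>0$ such that, when $\rho=p-z$ is small, every admissible loop with $I_S,I_T\le M$ satisfies*

$$(I_S-p-z)\left(I_T-\frac1p-\frac1z+\rho^\kappa\right)\ge1. \tag{13}$$

*The infimum in (12) tends to $1$ as $z\to0$, and to $4$ as $z\uparrow p$.*

*Proof.* Theorem 2 gives the lower bounds on the separate infima and in (12). Theorem 3 provides the points $(p+z+c,\ 1/z+1/p+1/c)$. Taking $c\to0$, $c\to\infty$ and $c=\sqrt{zp}$ gives the upper bounds.

For (13), take $T$ from Theorem 1 and apply Lemma 2 with $Q=[1/(2M),M]$. There is no real zero below $1/M$, and the components meeting $Q$ are short. Hence $T\ge2$ somewhere in $[1/(2M),1/M)$, and $T$ has a one $u_1\in Q$ with $u_1<z$. The number of ones in $(z,\infty)$ is even, so besides $p$ there is another, $u_2\in(z,M]$, counted with multiplicity.

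Lemma 2 pairs $u_1,p,u_2$ with three zeros. Therefore
$$I_S\ge u_1+p+u_2,\qquad I_T\ge\frac1{u_1}+\frac1p+\frac1{u_2}-\Gamma\rho^{\kappa_1}.$$
Since $u_1<z<u_2$,
$$u_1+u_2-z\ge\frac{u_1u_2}z,\qquad\frac1{u_1}+\frac1{u_2}-\frac1z\ge\frac z{u_1u_2}.$$
This proves (13).

Finally, $I_S-p>z$ and $I_T-1/z>1/p$. So loops whose product in (12) is at most $4$ have bounded integrals as $z\uparrow p$. For these loops, (13) bounds that product below by $(1+\sqrt{z/p})^2-\Gamma\rho^\kappa$. ∎

We return to the plants (9). Let $b_*(a)=\inf\{b:(a,b)\in\mathcal R\}$ be the best complementary sensitivity integral under the sensitivity budget $a$.

**Corollary 5.** *For the plants (9), the achievable regions converge to $\mathcal H(\Lambda)$ as $\rho\to0$. Suppose also that no unstable pole is real and that $\rho$ is small. Then each bound in (1) is the infimum of its integral, but $b_*(\alpha(P))\asymp\log(1/\rho)$. If moreover $|\Lambda|$ is even, then uniformly for $\alpha(P)\le a\le\alpha+1$,*

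$$b_*(a)\asymp\min\left\{\log\frac1\rho,\ \frac1{\max(a-\alpha,0)}\right\}. \tag{14}$$

*The implied constants depend only on $Z_0,P_0,p$.*

*Proof.* Convergence follows from Theorem 4(i) and (ii). The separate infima follow from Theorem 1 and Theorem 4(iii), which also gives $b_*(a)\le L/\kappa$ for $a\ge\alpha(P)$.

For (14), take $M=\alpha+2$. If $a-\alpha\ge1/L$, Theorem 4(ii) with $c=(a-\alpha)/2$ gives $b_*(a)\le\Gamma/(a-\alpha)$. Conversely, if $b_*(a)<\kappa L$, then (11) gives
$$\big(\max(a-\alpha,0)+\rho^\kappa\big)\,b_*(a)\ge1-e^{-1}.$$
As $\rho^\kappa\le1/L$ for small $\rho$, (14) follows.

It remains to bound $b_*(\alpha(P))$ from below. If $Z_0$ is empty, then $|\Lambda|$ is even and (14) applies. Otherwise $\alpha(P)<\alpha-\rho^\kappa$, and (10) gives $b_*(\alpha(P))\ge\kappa L$. ∎

**Remark 2.** Take $p=1+j$, $P_0=\emptyset$ and $Z_0=\{100\}$. The bounds (1) are $2$ and about $1.01$, and each is exact by itself. The limit region is nevertheless $\{a\ge102,\ b\ge1.01\}$. For small $\rho$, any admissible loop with $I_S\le101$ has $I_T>\kappa\log(1/\rho)$. Moving the fixed zero to the right makes this gap as large as we please, although $\rho_0$ and $\kappa$ then change.

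**Remark 3.** The set in Theorem 3 is nearly exact for suitable small perturbations of any plant. Multiply a plant with data $(Z_0,P_0)$ by
$$\frac{(s-z)(s-\bar z)}{(s-p)(s-\bar p)},$$
with $p$ close to $j$ and $z$ much closer to $p$. This factor is uniformly close to $1$ on the imaginary axis and hardly changes (1). Yet $\mathcal H(\Lambda)$, the limit region of Corollary 5, tends to $\mathcal H(Z_0\cup P_0)$ as $p\to j$.

Near cancellations are known to force large sensitivity peaks [2] and stable controllers of high order [20]. For plants without real unstable poles, Corollary 5 shows that neither Bode-like integral detects them alone, while the pair does. The qualitative fact that zeros and ones cannot be prescribed freely belongs to the circle of Schottky's and Goldberg's theorems [13, 14], and its use in control is developed in [12]. Lemma 2 can be viewed as a quantitative form of Montel's theory of quasi-normal families, with the weights of the two integrals.

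## 5 Conclusion

We studied the joint range of two Bode-like integrals for scalar linear plants under Gaussian measurement noise and admissible causal control. Real poles and zeros with a critical gap impose a product inequality. An explicit region is achievable for every plant. For the near cancellations in Theorems 4 and 4′, a region of this form is the exact limit, and nonlinear controllers do not enlarge that limit. The constants $\kappa$ and $\rho_0$ were not evaluated. The exact region at a fixed pole-zero distance, the sharp constant in the logarithmic law, and the multivariable case remain open.

## Appendix

***Proof of Lemma 1.*** All constants here are absolute. The function $v=\frac12\log(1+|F|^2)$ is subharmonic, and its Riesz measure $\mu$ has density $\pi^{-1}|F'|^2/(1+|F|^2)^2$.

**A local estimate.** This step is the classical length-area argument [17]. Fix $\zeta\in\mathbb H$, and put $r_0=\frac18\operatorname{Re}\zeta$. Let $D_r$ be the closed disc of radius $r$ about $\zeta$, and let $m(r)=\mu(D_r)$. By the Cauchy–Schwarz inequality, the boundary integral $l(r)$ in Property 3 satisfies $l(r)^2\le2\pi^2r\,m'(r)$.

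If $m(r_0)>2n(D_{2r_0})$, Property 3 gives $m\le2h_0l$ on $[r_0,2r_0]$. Hence $m^2\le8\pi^2h_0^2\,r\,m'$ there, and integration gives $m(r_0)\le8\pi^2h_0^2/\log2$. In every case,
$$\mu(D_{r_0})\le2n(D_{2r_0})+\Gamma.$$

**A weighted estimate.** Integrate this inequality over $\operatorname{Re}\zeta>3\delta/2$ with the area density $\operatorname{Re}(1/\zeta)/(\operatorname{Re}\zeta)^2$, whose total mass is $2\pi/(3\delta)$.

The discs $D_{2r_0}$ lie in $\operatorname{Re}s>\delta$, and on them $\operatorname{Re}s\asymp\operatorname{Re}\zeta$ and $|s|\asymp|\zeta|$. A point $s$ lies in $D_{2r_0}$ only if $|\zeta-s|\le\frac13\operatorname{Re}s$. If $\operatorname{Re}s>2\delta$, every $\zeta$ with $|\zeta-s|<\frac19\operatorname{Re}s$ is in the range of integration and has $s\in D_{r_0}$. Fubini's theorem gives

$$\int_{\operatorname{Re}s>2\delta}\operatorname{Re}\frac1s\,d\mu(s)\le\Gamma N. \tag{15}$$

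**A harmonic majorant.** The Green function of $U=\{\operatorname{Re}s>2\delta\}$ is at most
$$g(s,\zeta)=\log\left|\frac{s+\bar\zeta}{s-\zeta}\right|\le\frac{2\operatorname{Re}s\operatorname{Re}\zeta}{|s-\zeta|^2}.$$
By (15), the Green potential $V$ of $\mu$ in $U$ is finite. So $H=v+V$ is harmonic in $U$, and $H\ge v\ge0$.

Put $x_1=\operatorname{Re}s_1$ and $R=|s_1|^2/x_1$. For each $r\in(0,\ell x_1)$, the connected set contains a point $s(r)$ at distance $r$ from $s_1$, and $v(s(r))<1$. Harnack's inequality gives $H(s_1)\le\Gamma(1+V(s(r)))$. We bound the kernel in two ranges.

- If $|\zeta-s_1|\ge x_1/4$, then $|s(r)-\zeta|\ge\frac12|\zeta-s_1|\ge x_1|\zeta|/(10|s_1|)$. Hence $g(s(r),\zeta)\le\Gamma R\operatorname{Re}(1/\zeta)$.
- If $|\zeta-s_1|<x_1/4$, then $R\operatorname{Re}(1/\zeta)\ge1/\Gamma$ and
$$g(s(r),\zeta)\le\log\frac{3x_1}{\big|\,r-|\zeta-s_1|\,\big|}.$$
The mean of the right side over $r\in(0,\ell x_1)$ is at most $\log(6e/\ell)$.

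Average these bounds over $r$, and use (15) and $RN\ge x_1/\delta\ge4$. The result is $H(s_1)\le\Gamma RN\log(1/\ell)$. Finally, for $\operatorname{Re}s\ge4\delta$, Harnack's inequality in $U$ gives
$$\log|F(s)|\le H(s)\le\frac{4|s+\bar s_1|^2}{x_1\operatorname{Re}s}\,H(s_1),$$
which is (5). ∎

## References

[1] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, 1945.

[2] J. S. Freudenberg and D. P. Looze, Right half plane poles and zeros and design tradeoffs in feedback systems, *IEEE Trans. Autom. Control* 30 (1985), 555–565.

[3] R. H. Middleton, Trade-offs in linear control system design, *Automatica* 27 (1991), 281–292.

[4] N. C. Martins and M. A. Dahleh, Feedback control in the presence of noisy channels: "Bode-like" fundamental limitations of performance, *IEEE Trans. Autom. Control* 53 (2008), 1604–1615.

[5] D. Li and N. Hovakimyan, Bode-like integral for continuous-time closed-loop systems in the presence of limited information, *IEEE Trans. Autom. Control* 58 (2013), 1457–1469.

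[6] S. Fang, J. Chen and H. Ishii, *Towards Integrating Control and Information Theories*, Springer, 2017.

[7] N. Wan, D. Li and N. Hovakimyan, Sensitivity analysis of continuous-time systems based on power spectral density, arXiv:1803.10788.

[8] N. Wan, D. Li and N. Hovakimyan, Sensitivity analysis of continuous-time linear control systems subject to control and measurement noise: An information-theoretic approach, arXiv:1811.09882.

[9] N. Wan, D. Li and N. Hovakimyan, A simplified approach to analyze complementary sensitivity trade-offs in continuous-time and discrete-time systems, arXiv:1811.09884.

[10] N. Wan, D. Li and N. Hovakimyan, An information-theoretic analysis of continuous-time control and filtering limitations by the I-MMSE relationships, arXiv:2201.00995.

[11] M. E. Halpern and R. J. Evans, Minimization of the Bode sensitivity integral, *Systems & Control Letters* 40 (2000), doi:10.1016/S0167-6911(00)00023-2.

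[12] V. Blondel, *Simultaneous Stabilization of Linear Systems*, Springer, 1994.

[13] W. Bergweiler and A. Eremenko, Goldberg's constants, arXiv:1111.2296.

[14] A. Eremenko, Simultaneous stabilization, avoidance and Goldberg's constants, arXiv:1208.0778.

[15] X. Ji, L. Wang and W. Yu, The exact stabilizability threshold for the Belgian chocolate problem, arXiv:2611.38786.

[16] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[17] W. K. Hayman, *Meromorphic Functions*, Clarendon Press, 1964.

[18] M. Enqvist and L. Ljung, Linear approximations of nonlinear FIR systems for separable input processes, *Automatica* 41 (2005), 459–473.

[19] D. C. Youla, J. J. Bongiorno and C. N. Lu, Single-loop feedback stabilization of linear multivariable dynamical plants, *Automatica* 10 (1974), 159–173.

[20] M. C. Smith and K. P. Sondergeld, On the order of stable compensators, *Automatica* 22 (1986), 127–129.
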